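# Chaos and Nonconvergence of Reward-Penalty Learning in 2×3 Bimatrix Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papavassilopoulos showed that two players using the linear reward-penalty algorithm with small penalties approximately learn the solution of a 2×2 Nash game whose solution is unique. He left open whether larger games admit limit cycles or chaos. We show that his convergence theorem extends to no larger size. We construct an open set of 2×3 games with a unique Nash equilibrium and the following properties, valid for all sufficiently small penalties of bounded ratio. The associated differential equation has a unique equilibrium point, which is locally asymptotically stable, and yet it has a topological horseshoe. If the step size is small enough, depending on the game and the penalties, the algorithm abandons the Nash equilibrium from every initial condition. An action that is unused in equilibrium is then played more than one sixth of the time, and one player's average payoff stays below the equilibrium value.

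**Key Words.** Nash games, learning automata, reward-penalty algorithms, chaos, stochastic stability.

## 1. Introduction

This paper concerns two players who repeatedly play a bimatrix game without knowing its matrices. Each observes only whether his own action succeeded. He raises the probability of that action after a success and lowers it slightly after a failure. The scheme has a step size $\theta$ and penalty parameters $\lambda,\mu$.

Zero-sum games were treated by Lakshmivarahan and Narendra (Ref. 1), and Nash games by Papavassilopoulos (Ref. 2). According to Ref. 2, the differential equation associated with a 2×2 game has no limit cycles, and a unique equilibrium point is globally asymptotically stable. Strategies and payoffs then approach those of the known parameter case, up to an error that is small with $\theta,\lambda,\mu$. For $M\times N$ games, Ref. 2, Section 3, asks about local stability, limit cycles, and chaos. The analysis of a related scheme in Ref. 3 is also confined to two actions, and refers to Ref. 2 for the extension to more.

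We show that one additional action for one player destroys these conclusions. The differential equation is then three-dimensional, which is the least dimension in which a flow can be chaotic. For all games near an explicit 2×3 game, and all small penalties of bounded ratio, we prove that it has a horseshoe. Its unique equilibrium point is nevertheless locally stable, so one might hope that the random process eventually settles there. We prove that, for sufficiently small $\theta$, the process instead leaves, even if it starts at the Nash equilibrium.

For related processes, cycling is classical in 3×3 games (Ref. 4). In that size, chaos was found numerically for the replicator equation (Ref. 5) and proved for fictitious play (Ref. 6). In nondegenerate 2×$N$ games, however, fictitious play converges (Ref. 7). Chaos in 2×2 games, as in Ref. 8, is an effect of discrete time. The penalty acts as a mutation term in the replicator equation, and the local stabilizing effect of such terms is studied in Ref. 9. We know of no earlier proof of chaos for the mean dynamics of a standard learning scheme in a 2×3 game.

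In our example, the penalty itself sustains the oscillation. It keeps every probability at least of order $\lambda$, so the poor record of an action is partly forgotten. An action that is unused in equilibrium therefore reappears in every cycle and amplifies it.

Several tools are borrowed. Piecewise linear limits in logarithmic coordinates are used for the replicator equation in Refs. 10 and 11, and in the presence of mutation in Ref. 12. The horseshoe is obtained from covering relations, as in Ref. 13. Comparing the costs of entering and leaving a set is the method of Refs. 14 and 15.

Section 2 treats the 2×3 case. The results on the differential equation are collected in Theorem 2.1, and those on the algorithm in Theorem 2.2. Section 3 extends both to all larger sizes.

## 2. The 2×3 Matrix Case

We begin with the known parameter game. Player 1 chooses rows, player 2 chooses columns, and their matrices are

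$$A_0=\frac1{10}\begin{bmatrix}2&6&9\\3&8&8\end{bmatrix},\qquad B_0=\frac1{10}\begin{bmatrix}6&3&2\\2&6&7\end{bmatrix}.\tag{1}$$

The best reply to a mixed row strategy $x$ is column 3 if $x_1<1/2$, column 2 if $1/2<x_1<4/7$, and column 1 if $x_1>4/7$. Row 1 is better against column 3, and row 2 is better against the other columns. Hence the only Nash equilibrium is

$$x^*=(1/2,1/2),\qquad y^*=(0,1/3,2/3),$$

with value $V_1=0.8$ for player 1. By the same argument, each nearby game $(A,B)$ has a unique equilibrium, close to this one and with the same support. The function

$$G(x,y)=x_1x_2y_2y_3^2$$

is close to $1/27$ there. States with small $G$ are therefore at a fixed distance from equilibrium.

### 2.1. Problem Statement

At step $k$, the players draw a row $i$ and a column $j$ independently from $p(k)$ and $q(k)$. They then succeed, independently, with probabilities $a_{ij}$ and $b_{ij}$. Player 1, who has $M$ actions, updates as follows, where $l\ne i$:

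$$\begin{array}{lll}\text{success:}&p_i\leftarrow p_i+\theta(1-p_i),&p_l\leftarrow p_l-\theta p_l,\\ \text{failure:}&p_i\leftarrow p_i-\theta\lambda p_i,&p_l\leftarrow p_l+\theta\lambda p_i/(M-1).\end{array}\tag{2}$$

Player 2 does the same with $q,\mu,N$. This is the scheme of Ref. 2, Section 3. A minus sign is printed there in the last formula, but the plus sign is the one that preserves total probability and yields Eq. (20) of that paper.

Fix $K\ge1$ and assume throughout that $1/K\le\mu/\lambda\le K$. The phrase *for small data* means: for $(A,B)$ sufficiently near $(A_0,B_0)$ and $\lambda>0$ sufficiently small. The letters $c,C$ denote positive constants depending only on $K$.

Write $z=(x,y)$, and let the index $i$ run over the actions of both players. Let $\pi_i$ be ten times the success probability of action $i$ against the opponent's mixed strategy. Let $g_i$ be $\pi_i$ minus its average under the player's own strategy. In the time $t=\theta k/10$, the mean motion of (2) is

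$$\dot z_i=z_ig_i+\lambda R_i.\tag{3}$$

For a row,

$$R_i=\frac1{M-1}\sum_{l\ne i}x_l^2(10-\pi_l)-x_i^2(10-\pi_i).$$

For a column, $R_i$ is the analogous expression multiplied by $\mu/\lambda$. Let $\phi(t,z)$ be the flow of (3).

We have $c-Cz_i\le R_i\le C$. Thus, for a small constant $c_0$, the function $\ell_i=\log(z_i+c_0\lambda)$ satisfies

$$-C\lambda\ \le\ \dot\ell_i-g_i=\frac{\lambda(R_i-c_0g_i)}{z_i+c_0\lambda}\ \le\ \frac{C\lambda}{z_i+\lambda}.\tag{4}$$

In particular, $\phi_i(t,z)+\lambda$ is within constant factors of $z_i+\lambda$ for $0\le t\le1$.

Given $z$ and $\lambda\le m\le1$, define

$$\|v\|_{z,m}=\max_i|v_i|/(z_i+m).\tag{5}$$

On the convex set of states $\tilde z$ with $\tilde z_i\le C(z_i+m)$ for all $i$, the right side of (3) is Lipschitz in this norm, uniformly in $z,m,\lambda$. This follows from the product rule, since $g_i$, $R_i$, and their derivatives are bounded.

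### 2.2. Local Analysis

Put

$$u=\log\frac{x_1}{x_2},\qquad w=\log\frac{y_2}{y_3},\qquad r=\log\frac{y_1}{1-y_1},\qquad\eta=\frac{y_2}{y_2+y_3},$$

$$d_j=10(a_{1j}-a_{2j}),\qquad\bar d=d_2\eta+d_3(1-\eta),$$

$$\xi=\pi_{y_2}-\pi_{y_3}=\alpha(x_1-x_1^*),\qquad\chi=\pi_{y_1}-\pi_{y_3}=\kappa\xi-\gamma.$$

For the game (1), $d=(-1,-2,1)$, $\alpha=2$, $\kappa=9/2$, and $\gamma=1/2$. With $R=R_{y_1}$, Eq. (3) becomes

$$\dot u=\bar d+y_1(d_1-\bar d)+\lambda m_1,\qquad\dot w=\xi+\lambda m_2,\qquad\dot r=\chi-\eta\xi+\frac{\lambda R}{y_1(1-y_1)},\tag{6}$$

where $m_1=R_{x_1}/x_1-R_{x_2}/x_2$ and $m_2=R_{y_2}/y_2-R_{y_3}/y_3$.

At an equilibrium point of (3), inequality (4) gives $g_i\le C\lambda$ for all $i$. All equilibrium points therefore tend to the Nash equilibrium as $\lambda\to0$. There, for $\lambda=0$, the Jacobian in the variables $(u,w,y_1)$ has eigenvalues $-\gamma$ and $\pm\mathrm i\omega$, with $\omega^2=-\bar d_w\xi_u>0$. By the implicit function theorem, (3) has exactly one equilibrium point. It is within $O(\lambda)$ of the Nash equilibrium, and $y_1=\lambda R/\gamma+O(\lambda^2)$.

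The Jacobian of (6) at this point is

$$\begin{bmatrix}\lambda\partial_um_1&\bar d_w+O(\lambda)&d_1y_1+O(\lambda^2)\\ \xi_u+O(\lambda)&\lambda\partial_wm_2&O(\lambda^2)\\ J_1+O(\lambda)&J_2+O(\lambda)&-\gamma+O(\lambda)\end{bmatrix},$$

where $J_1=(\kappa-\eta)\xi_u+\gamma\,\partial_u\log R$ and $J_2=\gamma\,\partial_w\log R$. One eigenvalue is near $-\gamma$. Eliminating the third coordinate shows that the other two satisfy

$$\psi^2+\tilde\omega^2-\lambda(\partial_um_1+\partial_wm_2)\psi-d_1y_1\frac{J_1\psi+J_2\xi_u}{\psi+\gamma}=O(\lambda^2),$$

with a real $\tilde\omega=\omega+O(\lambda)$. Consequently,

$$2\operatorname{Re}\psi=\lambda(\partial_um_1+\partial_wm_2)+d_1y_1\frac{\gamma J_1-\xi_uJ_2}{\gamma^2+\omega^2}+O(\lambda^2).\tag{7}$$

The formula for $R_i$ gives $\partial_um_1<0$ and $\partial_wm_2<0$ at the Nash equilibrium. Also,

$$R=\frac{\mu}{2\lambda}\big[y_2^2(10-\pi_{y_2})+y_3^2(10-\pi_{y_3})\big].$$

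This increases with $u$, since both payoffs decrease with $x_1$. It decreases with $w$ at the Nash equilibrium, where the two payoffs are equal and $y_2<y_3$. Hence $J_1>0>J_2$. As $d_1<0$, both leading terms of (7) are negative. We have obtained the following.

**Lemma 2.1.** For small data, (3) has a unique equilibrium point. It is locally asymptotically stable and within $O(\lambda)$ of the Nash equilibrium.

**Remark 2.1.** In other 2×3 games, even local stability fails. Take $d=(1,-\epsilon,\epsilon)$, $\xi=2x_1-1$, and $\chi=\xi-\epsilon$, with all entries bounded away from 0 and 1. Column 1 is strictly dominated, and the Nash equilibrium is unique. Here $\gamma=\epsilon$, $\omega^2=\epsilon/4$, $J_1=1/4+O(\epsilon)$, and $J_2=0$. The coefficient of $\lambda$ in (7) is $R/\epsilon+O(1)$. Thus, for a small fixed $\epsilon$, the only equilibrium point is unstable for all small $\lambda$.

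### 2.3. The Small Penalty Limit

Let $L=\log(1/\lambda)$, and call $s_i=-\ell_i/L$ the *lag* of action $i$. We describe the lags on the time scale $L$, in a way that covers solutions and sample paths together.

For a continuous curve of states $z(t)$ and an integer $n$, let

$$\Delta_i(n)=\max_{0\le t\le1}|z_i(n+t)-\phi_i(t,z(n))|.$$

The curve is *admissible* if, for all $i$, all $n$, and all $t_1\le t_2$,

$$z_i(t_2)\ge e^{-20(t_2-t_1)}z_i(t_1),\tag{8a}$$

$$\Delta_i(n)\le L^{-1/4}\big(z_i(n)+\lambda L^2\big).\tag{8b}$$

The block $[n,n+1]$ is *$\beta$-bad* if $\Delta_i(n)>\beta(z_i(n)+\lambda)$ for some $i$. An admissible curve is *$\beta$-accurate* if at most $\beta L$ of its blocks are $\beta$-bad. Solutions of (3) are $\beta$-accurate for every $\beta$.

Consider a sequence of admissible curves of duration $O(L)$, with $\lambda\to0$ and $(A,B)\to(A_0,B_0)$. By (4) and (8b), $\log(z_i+\lambda L^2)$ varies by at most $C$ in each block. It differs from $\ell_i$ by $O(\log L)$. So, along a subsequence and in the time $t/L$, the lags converge uniformly to Lipschitz functions $s_i$ with values in $[0,1]$, and the states converge weakly to some $\bar z$. Clearly:

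**(P1)** Each player has an action of lag zero, and $\bar z_i=0$ almost everywhere on $\{s_i>0\}$.

On a compact interval where $s_i<1$, we have $z_i/(\lambda L^2)\to\infty$. By (4) and (8b), the increment of $\ell_i$ over each block is then $\int g_i(z(t))\,dt+o(1)$. For two actions $i,j$ of one player, $g_i-g_j=\pi_i-\pi_j$ is linear in $z$, so it passes to the weak limit:

**(P2)** $(s_i-s_j)'=\pi_j(\bar z)-\pi_i(\bar z)$ almost everywhere on $\{s_i<1,\ s_j<1\}$.

Suppose also that the curves are $\beta$-accurate with $\beta\to0$. Whatever the size of $z_i$, the increment of $\ell_i$ is then at least $\int g_i\,dt-o(1)$ on all but $o(L)$ blocks. On those it is at least $-20$, by (8a). Hence:

**(P3)** $(s_i-s_j)'\le\pi_j(\bar z)-\pi_i(\bar z)$ almost everywhere on $\{s_j<1\}$.

Lipschitz lags satisfying (P1) and (P2) for the game (1) will be called a *path*. A path satisfying (P3) is *regular*.

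**Lemma 2.2.** Every sequence of admissible curves as above has a subsequence whose lags converge uniformly to a path. If the curves are $\beta$-accurate with $\beta\to0$, the path is regular.

Say that an action of lag zero *leads*. A lag below 1 changes at a rate equal to the leader's payoff minus its own. A lag may pause at 1, but on a regular path it cannot do so while its action is better than the leader.

Write $U=s_{x_2}-s_{x_1}$ and $\sigma_j=s_{y_j}$. As long as the lags involved are below 1, the rules are:

- $U'=-1,-2,1$ when column $1,2,3$ leads, respectively.
- For $U>0$, the columns earn $(4,1,0)$, up to a common constant. The lead can pass only to a lower index.
- For $U<0$, they earn $(0,4,5)$. The lead can pass only to a higher index.

Define

$$E=s_{x_1}+s_{x_2}+\sigma_2+2\sigma_3.$$

At an actual state, $G\le\lambda^E$. On a path, $E=|U|+\sigma_2+2\sigma_3$. The rules show that $\min(E,1)$ is constant while $\sigma_1>0$. While column 1 leads, it is nondecreasing if $U>0$ and nonincreasing if $U<0$.

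**Arbitrary paths.** Let a path start in

$$\Sigma_0=\{U=0,\ \sigma_3=0,\ \sigma_1\ge0.95,\ \sigma_2\ge0.19\}.$$

It passes through four phases. If it ends or pauses forever within a phase, we continue it from the time of interest without pauses, so we may assume that each phase is completed.

*Phase I.* Column 3 leads and $U>0$. This lasts at least $0.19$, and at least $0.95/4$ if column 1 is the next leader. At its end, $U$ is the smaller of 1 and its duration.

*Phase II.* Column 2 leads for a time $\tau_2\ge0$, and then column 1 for a time $\tau_1\ge0$, until $U=0$. Thus $\tau_1+2\tau_2\ge0.19$. At the end, $\sigma_3$ equals $\hat\sigma=\min(1,\tau_2+4\tau_1)$.

*Phase III.* Now $U<0$. Column 1 leads for a time $\nu_1\ge0$, and then column 2 for a time $\nu_2\ge0$, until $\sigma_3=0$. Thus $5\nu_1+\nu_2\ge\hat\sigma$, and at the end $|U|=\min(1,\nu_1+2\nu_2)$.

We claim that this value is at least $0.19$. This is clear if $\hat\sigma\ge0.95$, which includes the case $\tau_2=0$. Otherwise, Phase III begins with $\sigma_2=3\tau_1$ and $\sigma_3=\tau_2+4\tau_1$, both below 1. Then

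$$\nu_1=\tfrac34\tau_1,\qquad\nu_2=\tau_2+\tfrac14\tau_1,\qquad\nu_1+2\nu_2=(\tau_1+2\tau_2)+\tfrac14\tau_1,\tag{9}$$

which proves the claim. The term $\tau_1/4$ is the amplification caused by column 1.

*Phase IV.* Column 3 leads until $U=0$. This takes at least $0.19$, while $\sigma_1$ and $\sigma_2$ grow at rates 5 and 1 until they reach 1. The path is then back in $\Sigma_0$.

Since $E\ge0.19$ at the start of Phase I and at the end of Phase III, the monotonicity of $\min(E,1)$ yields the next lemma.

**Lemma 2.3.** On every path starting in $\Sigma_0$, regular or not, $E\ge0.19$ at all times.

**Regular paths.** Let

$$\Sigma=\{U=0,\ \sigma_3=0,\ \sigma_1=1\},$$

parametrized by $v=\sigma_2$. We show that every regular path meets $\Sigma$. Put

$$\bar\zeta=(\sigma_2-\sigma_1)+\tfrac72(\sigma_2-\sigma_3).$$

By (P3), $\bar\zeta'\le-1/2$ wherever $\sigma_1,\sigma_3<1$. As $|\bar\zeta|\le9/2$, we have $\sigma_1=1$ or $\sigma_3=1$ at some time in $[1,20]$. The rules also show that an interval on which $U\ne0$ lasts at most 2, and that an interval on which $U<0$ ends with column 3 leading.

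Suppose first that $\sigma_1=1$. Then $U\le0$, since otherwise $\sigma_1$ would have been strictly decreasing just before. Either the path is in $\Sigma$, or $U$ is negative immediately afterward. In the latter case $\sigma_1$ stays at 1 until $U$ returns to zero, which happens in $\Sigma$.

Suppose next that $\sigma_3=1$. This persists while $U>0$. In the subsequent motion with $U<0$, the estimate of Phase III gives $|U|\ge1/5$ when column 3 takes the lead. It leads for at least $1/5$, which brings $\sigma_1$ to 1. In both cases, $\Sigma$ is reached by time 24.

A regular path starting in $\Sigma$ with $v=0$ stays there, since $E$ is constant while $\sigma_1>0$. For $v>0$, Phase I lasts $\min(v,1/4)$, and there are three cases.

*Case A: $v\le2/11$.* Here $\tau_1=0$ and $\tau_2=v/2$. The path returns with $\sigma_2=v$.

*Case B: $2/11\le v\le1/4$.* Here $\tau_2=(1-4v)/3$ and $\tau_1=v-2\tau_2=(11v-2)/3$. By (9), the path returns with $\sigma_2=v+\tau_1/4$. The cycle lasts $(91v-10)/12$, of which column 1 leads for $7(11v-2)/12$.

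*Case C: $v\ge1/4$.* Here $\tau_2=0$ and $\tau_1=1/4$. Phase III starts with $\sigma_3=1$ and $\sigma_2=\hat v=\min(1,v+1/2)$. If $v\le3/10$, then $\nu_1=\hat v/4$ and $\nu_2=1-5\nu_1$. Otherwise, $\nu_1=1/5$ and $\nu_2=0$. The cycle lasts at most $17/16$, of which column 1 leads for at least $1/4$.

In each case $\sigma_1$ is back at 1 when the cycle ends. The return map on $\Sigma$ is therefore

$$f(v)=\begin{cases}v,&0\le v\le2/11,\\(23v-2)/12,&2/11\le v\le1/4,\\(7-18v)/8,&1/4\le v\le3/10,\\ \min(v,1/2)-1/10,&3/10\le v\le1.\end{cases}\tag{10}$$

We record what will be used.

**Lemma 2.4.** Every regular path meets $\Sigma$ by time 24, and afterward at intervals shorter than 2, according to (10). If $v\ge0.19$, then $f(v)\ge0.1975$ and $f^n(v)\ge1/5$ for all $n\ge2$. In a cycle starting at $v\ge1/5$, column 1 leads for a fraction at least $7/41$ of the time.

### 2.4. Chaotic Solutions

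Consider the relatively open set of states

$$\Omega=\{1/3<x_1<2/3,\ \ y_1<\lambda^{0.95},\ \ y_2<\lambda^{0.19}\}.$$

Limits of curves starting in $\Omega$ are paths starting in $\Sigma_0$.

Say that a curve *visits* $\Omega$ if it stays there for a time $1/100$. If a limit path meets $\Sigma$ with $v>0.19$ at an interior time, then the approximating curves eventually visit $\Omega$. Indeed, $U$ changes sign, so $x_1=1/2$ at a nearby time. By (8a), $x_1$ stays in $(1/3,2/3)$ for the next $1/100$, and the conditions on $y$ hold by uniform convergence.

Lemmas 2.2–2.4 now imply that, for small data, a solution starting in $\Omega$ has $E>0.18$ on $[0,30L]$ and is again in $\Omega$ at some time in $[L,30L]$. Otherwise, a sequence of counterexamples would have a limit path contradicting these lemmas. By iteration, $G\le\lambda^{1/6}$ for all $t\ge0$.

To find a horseshoe, use $(\sigma_1,\sigma_2)$ as coordinates on the plane $x_1=x_2$. Let $\sigma_{\max}=1+o(1)$ be the value of $\sigma_1$ at $y_1=0$, and put

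$$I_0=[0.25,0.275],\qquad I_1=[0.28,0.295],\qquad X_\iota=[0.999,\sigma_{\max}]\times I_\iota\subset\Omega.$$

Repeat Case C for a regular path starting at $\sigma_1\in[0.999,1]$ and $\sigma_2=v\in I_0\cup I_1$. Phase IV lasts $(7\sigma_1-18v)/8>1/5$. The first return therefore lies in $\Sigma$, at this value of $\sigma_2$. The second lies in $\Sigma$ within $0.002$ of $f^2(v)$. From (10),

$$f^2(0.25)<0.213,\quad f^2(0.275)>0.298,\quad f^2(0.28)>0.302,\quad f^2(0.295)<0.239.\tag{11}$$

At every zero of $U$ on these paths, a single column leads. So, for small data, solutions from $X_0\cup X_1$ cross $x_1=x_2$ transversally, once near each zero and nowhere else. The map $F$ giving the second return with $x_1$ increasing is thus defined and continuous on $X_0\cup X_1$. By Lemma 2.2 and (11):

- $\sigma_1(Fz)\in[0.999,\sigma_{\max}]$ throughout $X_0\cup X_1$.
- On the two sides of each $X_\iota$ where $\sigma_2$ is extreme, $\sigma_2(Fz)$ is below $0.25$ on one and above $0.295$ on the other.

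Given a word $\iota_1,\dots,\iota_n$, consider on $X_{\iota_1}\times\dots\times X_{\iota_n}$ the $2n$ functions

$$\sigma_1(Fz^{j-1})-\sigma_1(z^j),\qquad\sigma_2(Fz^j)-\sigma_2(z^{j+1}),$$

with indices modulo $n$. The first has weakly opposite signs on the two faces where $\sigma_1(z^j)$ is extreme. The second has opposite signs on those where $\sigma_2(z^j)$ is extreme. By the Poincaré–Miranda theorem, they have a common zero, which is a periodic orbit of $F$ with the prescribed itinerary.

Let $X$ be the compact set of points whose forward orbits under $F$ stay in $X_0\cup X_1$. The itinerary map from $X$ to $\{0,1\}^{\mathbb N}$ is continuous. Its image contains all periodic sequences, so it is onto. Together with Lemma 2.1, this proves our first theorem.

**Theorem 2.1.** Let $K\ge1$. There exist a neighborhood $\mathcal U$ of $(A_0,B_0)$ and $\lambda_0>0$ such that the following hold whenever $(A,B)\in\mathcal U$, $0<\lambda\le\lambda_0$, and $1/K\le\mu/\lambda\le K$.

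(i) The game has a unique Nash equilibrium. Equation (3) has a unique equilibrium point, which is within $O(\lambda)$ of it and is locally asymptotically stable.

(ii) Every solution starting in $\Omega$ satisfies $G\le\lambda^{1/6}$ for all $t\ge0$.

(iii) A return map of (3) sends a compact set $X\subset\Omega$ into itself and is semiconjugate there to the full shift on two symbols. Its topological entropy is thus at least $\log2$. Every periodic itinerary is realized by a periodic solution, so there are infinitely many periodic solutions.

### 2.5. The Cost of Leaving the Equilibrium

The random process can move between the stable equilibrium point and $\Omega$. To decide where it spends its time, we first show that $\Omega$ can be reached cheaply from anywhere.

A *control* is a piecewise continuous function $e(t)$, with $e_i(t)$ added to $\pi_i$ in (3). Its *cost* is $\int\sum_iz_ie_i^2\,dt$. Our controls will satisfy $|e_i|\le C\lambda^{0.08}$. By Gronwall's inequality in the norm (5), the controlled solutions are then $\beta$-accurate for any fixed $\beta$, once $\lambda$ is small.

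**An increasing function.** In the notation of Section 2.2, define

$$H_0=-\alpha(x_1^*\log x_1+x_2^*\log x_2)-d_3\log\eta+d_2\log(1-\eta),$$

$$H=H_0+\tfrac27\log(1-y_1)+\chi y_1(1-\eta),\qquad\zeta=\log(y_1/y_3)-\kappa w.$$

Here $H_0$ is the classical first integral of the game without column 1, which also appears in Ref. 2. As a function of $(u,w)$, it has gradient $(\xi,-\bar d)$ and a positive definite Hessian.

Let $\Lambda=1/\min(x_1,x_2,y_2,y_3)$. For games near (1),

$$|u|+|w|\le1.01H+C\quad\text{and}\quad\Lambda\le Ce^{4.6H}\qquad\text{on }\{\zeta\le0\}.\tag{12}$$

Indeed, if $w\le0$, then $y_3\ge1/3$, and the terms of $H$ involving $y$ add up to at least $d_3|w|-C$. If $w\ge0$, then $1/y_3\le3e^{\kappa w}$ and $1/(1-y_1)\le3e^{(\kappa-1)w}$. Those terms then add up to at least $[\,|d_2|-\frac27(\kappa-1)]w-C$, and the bracket equals 1 for the game (1).

For $\lambda=0$, Eq. (6) gives $\dot\zeta=-\gamma$ and $\dot H=y_1Q$. Here $Q$ is a polynomial in $(x_1,\eta,y_1)$ whose coefficients depend continuously on the game. For the game (1),

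$$Q=\tfrac17+(1-\eta)S,\qquad S=-\tfrac{23}7\xi+9x_1x_2\dot u+\chi\big[(1-y_1)(\chi-\eta\xi)-\eta\xi\big].$$

When $y_1=0$, we find

$$S=\begin{cases}18\xi^2-\frac{109}{14}\xi+\frac52,&\eta=0,\\[2pt]-\frac{23}7+4(4-2\eta),&x_1=1,\\[2pt]\frac{23}7+5(5-2\eta),&x_1=0.\end{cases}$$

All three expressions are positive. Thus $Q\ge1/7$ on these three edges and on the face $\eta=1$.

Regard $H$ as a function of the logarithms of the probabilities, through $u,w,r$, and put $h_i=\partial H/\partial\log z_i$. Explicitly,

$$h_{x_1}=-h_{x_2}=H_u,\quad h_{y_1}=H_r,\quad h_{y_2}=H_w-\eta H_r,\quad h_{y_3}=-H_w-(1-\eta)H_r.$$

These functions are bounded, they sum to zero for each player, and $H_r=O(y_1)$. Let $\Gamma=\sum_ih_i^2/z_i$. We claim that there is a constant $Z>0$ such that, for games near (1),

$$Q>0\quad\text{and}\quad\Gamma\ge\Lambda/2\qquad\text{on }\{\zeta\le-Z,\ H\ge Z\}.\tag{13}$$

To see this, take games tending to (1) and states with $\zeta\to-\infty$ and $H\to\infty$, passing to subsequences as needed. Either $w\to\infty$, so that $\eta\to1$, or $w$ is bounded above. In the latter case $y_1\to0$, and $H\to\infty$ forces $x_1x_2\eta\to0$. Either way, $\liminf Q\ge1/7$.

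Moreover, the smallest of $x_1,x_2,y_2,y_3$ tends to zero. If it is $x_1$ or $x_2$, then $|H_u|\to1$. If it is $y_2$, then $y_1,\eta\to0$ and $h_{y_2}\to-1$. If it is $y_3$, then $\eta\to1$ and $h_{y_3}\to-2$. This proves (13).

**An alternative for accurate curves.** Let $T=\lceil30L\rceil$. Take a sequence of $\beta$-accurate curves on $[0,T]$ as in Lemma 2.2, with $\beta\to0$, none of which visits $\Omega$. The regular limit path has $v\le0.19$ at all its meetings with $\Sigma$ at interior times. At its first meeting $f(v)\le0.19$, so $E=v<0.187$ there.

The path ends within a cycle that started at some $v\le0.19$. On this cycle $|U|,\sigma_2,\sigma_3<1$, and $H/L$ converges to

$$\bar H=E-\tfrac{23}7\min(\sigma_2,\sigma_3).$$

By the rules of motion, $\bar H$ grows at rate $1/7$ while column 1 leads and is otherwise constant. Hence $\bar H\le f(v)\le0.1975$.

Also, $\limsup\zeta/L\le\bar\zeta$. The function $\bar\zeta$ decreases while $\sigma_1<1$, and is at most $\frac92(0.1975)-1<-0.1$ when $\sigma_1=1$. So $\bar\zeta<-0.1$ throughout the cycle. Arguing by contradiction, we obtain the following.

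**Lemma 2.5.** There is $\beta>0$ such that, for small data, a $\beta$-accurate curve on $[0,T]$ which does not visit $\Omega$ has $E<0.188$ at some time, and ends with $H<L/5$ and $\zeta<-L/20$.

**Construction of the control.** Start at any state and apply no control for time $T$. If $\Omega$ has been visited, we are done. Otherwise, $H<L/5$ and $\zeta<-Z$.

The inequality $\zeta\le-Z$ persists as long as $H\le L/5$ and $|e_i|\le C\lambda^{0.08}$. Indeed, on $\zeta=-Z$ we have $y_1=y_3e^{\kappa w-Z}$. By (12), all probabilities are then at least $c\lambda^{0.92}$, so $\dot\zeta=-\gamma+O(\lambda^{0.08})<0$.

*Step 1: raising $H$ to $Z$.* While $H\le Z$, the quantities $u,w,\Lambda$ are bounded and $y_1$ is comparable to $e^\zeta$. Moreover,

$$(d/dt)e^\zeta\le-(\gamma/2)e^\zeta+C\lambda.$$

After a wait without control, either $H$ has reached $Z$, or $y_1\le C\lambda$ for the rest of this step. In the latter case, (6) reads

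$$(\dot u,\dot w)=(-\partial_wH_0,\ \partial_uH_0)+(e_{x_1},e_{y_2})+O(\lambda),$$

when the other components of $e$ are zero. If $\nabla H_0=0$, first displace the state by an arbitrarily small control. Then take $(e_{x_1},e_{y_2})=C\lambda\nabla H_0/|\nabla H_0|$, with $C$ large enough that

$$\dot H_0\ge\lambda|\nabla H_0|\ge c\lambda(H_0-\min H_0)^{1/2}.$$

Since $H_0$ is bounded while $H\le Z$, this ends within time $O(1/\lambda)$, at cost $O(\lambda)$.

*Step 2: raising $H$ to $L/5$.* Take $e_i=\rho h_i/z_i$, where $\rho$ is a large constant multiple of $\lambda$. By (12), $|e_i|\le C\rho\Lambda\le C\lambda^{0.08}$. By (13),

$$\dot H\ge y_1Q+\rho\Gamma-C\lambda\Lambda\ge\rho\Gamma/2.$$

Thus $H$ reaches $L/5$ in finite time, at cost $\rho^2\int\Gamma\,dt\le2\rho L/5$.

The last $T$ time units of the controlled solution form a $\beta$-accurate curve ending with $H=L/5$. By Lemma 2.5, this curve has visited $\Omega$.

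**Lemma 2.6.** For small data, every state can be steered into $\Omega$ by a control with $|e_i|\le C\lambda^{0.08}$ and cost at most $C\lambda L$.

### 2.6. Long-Run Behavior of the Algorithm

Interpolate the chain $(p(k),q(k))$ linearly in the time $t=\theta k/10$. For $\theta\le1/10$, it satisfies (8a), and a visit to $\Omega$ includes a step of the chain. We write as if $10/\theta$ were an integer; otherwise, one uses blocks of $\lceil10/\theta\rceil$ steps. In this section, $\theta$ is taken small after all other parameters have been fixed.

**Deviations within a block.** For $0<\epsilon\le1$ and $\lambda\le m\le1$, we claim that, conditionally on the past,

$$P\{\Delta_i(n)>\epsilon(z_i(n)+m)\text{ for some }i\}\le C\exp(-c\epsilon^2m/\theta).\tag{14}$$

Stop the chain when its distance from the solution first exceeds $\epsilon$ in the norm $\|\cdot\|_{z(n),m}$. Until then, the increments of coordinate $i$ are bounded by $\theta$, with conditional variances at most $C\theta^2(z_i(n)+m)$.

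We use Freedman's inequality (Ref. 16). If a martingale starting at zero has increments bounded by $b$ and total conditional variance at most $V$, its absolute value ever reaches $s$ with probability at most $2\exp[-s^2/(2V+2bs)]$. Outside an event of the probability stated in (14), the martingale part of the chain therefore has norm at most $c\epsilon$ throughout the block. The discretization error has norm $O(\theta/m)$. Gronwall's inequality in the norm (5) completes the proof of (14).

**Entering $\Omega$.** A control from Lemma 2.6, regarded as a function of time, also works for nearby initial states, with almost the same cost. By compactness, finitely many controls suffice for all states.

For such a control, let $\tilde P$ be the law of the chain when the success probability of action $i$ is raised by $e_i(t)/10$. As $\theta\to0$, this chain follows the controlled solution with probability tending to 1, uniformly in the initial state, by the same martingale and Gronwall argument. The event $\mathcal E$ that it reaches $\Omega$ thus has $\tilde P(\mathcal E)\ge1/2$.

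Success probabilities are bounded away from 0 and 1. Each step therefore contributes at most $C\,\tilde{\mathbb E}\sum_iz_ie_i^2$ to the relative entropy $D(\tilde P\|P)$, whose total is at most $C\lambda L/\theta$. Now apply the inequality

$$\tilde P(\mathcal E)\log[1/P(\mathcal E)]\le D(\tilde P\|P)+\log2.$$

It gives a constant $C_1$, depending only on $K$, and a number $n_1=O(1/\theta)$ such that, from every state,

$$P\{\Omega\text{ is reached within }n_1\text{ steps}\}\ge\delta_1=\exp(-C_1\lambda L/\theta).\tag{15}$$

**Returning to $\Omega$.** Take $\beta$ from Lemma 2.5 and $c$ from (14), and fix an integer $n$ with $nc\beta^3>C_1+2$. Start the chain in $\Omega$ and run it for time $(n+1)T$, that is, for $n_0=O(1/\theta)$ steps.

By (14) with $\epsilon=L^{-1/4}$ and $m=\lambda L^2$, the curve fails to be admissible with probability at most

$$C(n+1)T\exp(-c\lambda L^{3/2}/\theta).\tag{16}$$

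If it is admissible, then Lemmas 2.2 and 2.3 give $E>0.189$ throughout, for small data. Here we shrink the neighborhood of games and the bound on $\lambda$ according to $n$. This does not affect $C_1$ or $\beta$.

Suppose that an admissible curve does not visit $\Omega$ in any of its last $n$ intervals of length $T$. By Lemma 2.5, each of them contains more than $\beta L$ bad blocks. By (14) and the Markov property, this has probability at most

$$2^{nT}\big[C\exp(-c\beta^2\lambda/\theta)\big]^{n\beta L}.$$

The prefactors here and in (16) do not depend on $\theta$. Hence, for small data and small $\theta$, from every state in $\Omega$,

$$P\{\text{no return within }n_0\text{ steps, or }E\le0.189\text{ during them}\}\le\delta_0=\exp[-(C_1+2)\lambda L/\theta].\tag{17}$$

**Comparison of the two estimates.** Let $\mathcal N_k$ be the event that the chain is outside $\Omega$ at all of the steps $k-n_0,\dots,k$. Decomposing according to the last step spent in $\Omega$, and using (15) and (17), we get

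$$P(\mathcal N_k)\le(1-\delta_1)^{\lfloor k/n_1\rfloor}+\delta_0\sum_{j\ge0}(1-\delta_1)^{\lfloor j/n_1\rfloor}.$$

Therefore,

$$\limsup_{k\to\infty}P(\mathcal N_k)\le n_1\delta_0/\delta_1=n_1\exp(-2\lambda L/\theta).\tag{18}$$

By (17), the probability that $E\le0.189$ at step $k$ is at most $P(\mathcal N_k)+(n_0+1)\delta_0$. For small $\theta$, its upper limit is at most $e^{-\lambda/\theta}$.

**Time averages.** By Lemmas 2.3 and 2.4, a regular path from $\Sigma_0$ consists, after time 28, of cycles with $v\ge1/5$. On such a cycle, $\bar z$ is a pure pair almost everywhere, and the mean of $\bar y_1$ is at least $7/41>0.17$. Ten times the payoff of player 1 equals

$$8-5\bar y_1+\bar x_1U'.$$

The last term is the derivative of $\max(U,0)$ and integrates to zero over the cycle. The mean payoff is thus at most $0.8-0.5(7/41)<0.715$.

By Lemma 2.2, there is a constant $T_1$ with the following property for small data. Take any $(1/L)$-accurate curve starting in $\Omega$, of duration between $T_1L$ and $T_1L+(n+1)T$. Over its last $T_1L$ time units, the mean of $y_1$ exceeds $0.169$ and the mean of $x^TAy$ is below $0.717$.

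By (18), by (14), and by a union bound over the $n_0+1$ possible starting steps, this applies to the $T_1L$ time units following step $k$, except on an event whose upper limiting probability as $k\to\infty$ tends to zero with $\theta$. Taking expectations and averaging over $k$, we arrive at the second theorem.

**Theorem 2.2.** In Theorem 2.1, $\mathcal U$ and $\lambda_0$ can be chosen so that the following also holds. For each $A,B,\lambda,\mu$ as there, some $\theta_0>0$ has the property that, for $0<\theta\le\theta_0$ and all $p(0),q(0)$, the algorithm (2) satisfies:

(i) $\displaystyle\limsup_{k\to\infty}P\{G(p(k),q(k))>\lambda^{1/6}\}\le e^{-\lambda/\theta}$, whereas $G>1/28$ at the Nash equilibrium;

(ii) $\displaystyle\liminf_{k\to\infty}\frac1k\sum_{j<k}\mathbb E\,q_1(j)>1/6$, whereas $y_1^*=0$;

(iii) $\displaystyle\limsup_{k\to\infty}\frac1k\sum_{j<k}\mathbb E[p(j)^TAq(j)]<0.72$, whereas $V_1>0.79$.

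## 3. The $M\times N$ Matrix Case

Let $M\ge2$ and $N\ge3$. Constants may now depend on $M$ and $N$. Enlarge (1) by setting $a_{ij}=0.1$ for $i\ge3$ and $b_{ij}=0.1$ for $j\ge4$, and let all other new entries be $0.5$. Against any strategy, the payoff $\pi_i$ of a new action is at least one unit below that of each old action of the same player. The Nash equilibrium is therefore unchanged. Add to the definition of $\Omega$ the conditions $z_i<\lambda^{0.95}$ for the new actions.

Inequalities (4) and (14) and Lemma 2.2 hold as before. Four other points need checking.

(i) *Paths.* While all new actions have positive lags, these lags are nondecreasing. They never lead on a limit of curves starting in $\Omega$, and Lemma 2.3 applies. On an arbitrary regular path, (P3) shows that the least lag of a player's old actions decreases at rate at least 1 while it is positive. From time 1 on, an old action leads, and each new lag grows at rate at least 1 until it equals 1. From time 2 on, the path is a path of the 2×3 game. Lemma 2.4 holds with 26 in place of 24, which still suffices for the horizon 30.

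(ii) *Horseshoe.* Each new lag is given the range $[0.999,\sigma_{\max}]$. It equals 1 when the limit path returns, so it is treated exactly like $\sigma_1$ in the Poincaré–Miranda argument.

(iii) *Controls.* Once the new actions have small total probability, each satisfies $\dot z_i\le-z_i/2+C\lambda$. After the initial uncontrolled run, they have probability $O(\lambda)$, and this persists under our controls. Define $u,w,r,\zeta,H$ from the normalized probabilities of the old actions. The payoff differences in (6) change by $O(\lambda)$, which is absorbed by the error terms in Steps 1 and 2.

(iv) *Equilibrium point.* Each new action contributes a negative eigenvalue at $\lambda=0$, so uniqueness follows as before. Use its logarithm as a coordinate and eliminate it together with $r$. The term added to (7) is bounded by a constant times the product of its probability, which is $O(\lambda)$, and its effect on $\dot u$ or $\dot w$. This effect is $O(\lambda)$ for the enlarged game (1), because the opponent's old actions all earn $0.5$ against it. The added term is thus $o(\lambda)$ as the game tends to the enlarged game (1) and $\lambda\to0$, and (7) stays negative.

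Section 2.6 now applies, with 30 in place of 28 in the estimate of time averages. This gives the following result.

**Theorem 3.1.** For every $M\ge2$, $N\ge3$, and $K\ge1$, Theorems 2.1 and 2.2 hold on a nonempty open set of $M\times N$ games. With the players exchanged, they hold for $M\ge3$, $N\ge2$.

## 4. Conclusions

Among all sizes $M,N\ge2$, the 2×2 size is the only one in which uniqueness of the equilibrium point of (3) always implies its global stability for small penalties. In every larger size, uniqueness and local stability together exclude neither chaos nor the long-run failure of the algorithm, in strategy and in value. The errors in Theorem 2.2 do not shrink as the penalties tend to zero.

Three questions remain.

(i) The chaos established here is topological. We have not shown that typical solutions starting in $\Omega$ have a positive Lyapunov exponent, although the slopes of (10) suggest it for many parameter values.

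(ii) Theorem 2.2 takes $\theta$ small after $\lambda$ and $\mu$ are fixed, as in Ref. 2, and assumes that $\mu/\lambda$ is bounded above and below. Other joint limits may behave differently.

(iii) The small penalty limit of Section 2.3 can be formed for other games with entries in $(0,1)$. Together with (7), it may lead to a description of those 2×$N$ games in which the algorithm does learn the equilibrium.
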